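\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\e{\varepsilon}
\def\E{\mathbb E}\def\HH{\mathbb H}\def\FF{\mathbb F}
\def\cJ{\mathcal J}\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cI{\mathcal I}
\def\cT{\mathcal T}\def\cX{\mathcal X}\def\cP{\mathcal P}
\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\sU{\mathsf U}\def\sV{\mathsf V}\def\sz{\mathsf z}\def\br{\mathsf b}

\title{Coalition-Resistant Approximate Equilibria of Linear-Quadratic
Mixed Stackelberg--Nash Games with Major-Minor Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Si, Huang and Wu studied a linear-quadratic game with a major leader, $N_l$ minor leaders and $N_f$ followers. Their decentralized equilibrium has error $O(N^{-1/2})$, $N=\min\{N_l,N_f\}$, against deviations of one agent. We allow fully informed coalitions made of the major leader and small fractions $\alpha_l$ of the minor leaders and $\alpha_f$ of the followers. Under uniform convexity and well-posedness of the mean-field equations, the decentralized controls are the outcome of an equilibrium with error $O(N^{-1}+\alpha_l^{4/3}+\alpha_f^{4/3})$. If two explicit cost sensitivities are nonzero, small off-path sanctions reduce the error to $O(N^{-1}+\alpha_f^2+\alpha_l^{8/3})$ and make every leader exactly optimal on the path. If two further sensitivities are nonzero, no strategy profile improves the exponents $2$ and $8/3$. For a scalar family we show that all three terms are sharp for decentralized outcomes, on every horizon.
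\end{abstract}

\noindent\textbf{Key words:} Stackelberg--Nash--Cournot equilibrium, strong equilibrium, coalition, mean-field game, major-minor agents, FBSDE.

\section{Introduction}

Fix a horizon $T>0$ and a complete probability space. The agents are a major leader $0$, minor leaders $i\in I_l$ and followers $j\in I_f$, where $|I_l|=N_l$ and $|I_f|=N_f$. Put $N=\min\{N_l,N_f\}$. Agent $a$ has a control $u_a$, an initial state $\xi_a$ and a scalar Brownian motion $W_a$, and the $W_a$ are independent. The states take values in $\mathbb R^n$ and satisfy
\begin{align}
dX_0&=(A_0X_0+B_0u_0+E_0^1M_l+F_0^1M_f)dt\notag\\
&\qquad+(C_0X_0+D_0u_0+E_0^2M_l+F_0^2M_f)dW_0,\label{X0}\\
dX_a&=(A_\nu X_a+B_\nu u_a+E^1_\nu M_\nu)dt+(C_\nu X_a+D_\nu u_a+E^2_\nu M_\nu)dW_a,\label{Xa}
\end{align}
where $a\in I_\nu$, $\nu\in\{l,f\}$, and $M_\nu=N_\nu^{-1}\sum_{a\in I_\nu}X_a$. We call $z=(X_0,M_l,M_f)$ the \emph{aggregate}. An agent $a$ of type $\nu\in\{0,l,f\}$ minimizes
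\begin{equation}\label{cost}
\cJ_a=\frac12\E\Big\{\int_0^T\big(|X_a-\Gamma_\nu z|^2_{Q_\nu}+|u_a|^2_{R_\nu}\big)dt+|X_a(T)|^2_{H_\nu}\Big\},
\end{equation}
where $|x|_Q^2=x^\top Qx$ and
\[
\Gamma_0z=\lambda_0M_l+(1-\lambda_0)M_f,\quad
\Gamma_lz=\lambda M_l+(1-\lambda)X_0,\quad
\Gamma_fz=\tilde\lambda_1X_0+\tilde\lambda_2M_l+\tilde\lambda_3M_f.
\]
The minor leaders announce their controls first. The major leader answers them, and the followers answer all the leaders.

This game is due to Si, Huang and Wu \cite{SHW}. Their main result, Theorem 5.1 there, states that under convexity and Riccati solvability assumptions the mean-field controls form an $\e$-Stackelberg--Nash--Cournot ($\e$-SNC) equilibrium, with $\e=O(N^{-1/2})$. It covers one deviating agent at a time. In the intended applications the major leader is a regulator or a dominant firm, which can make an agreement with a group of small agents. We ask how large $\e$ must be if no such agreement is to benefit all its parties by more than $\e$. The following comments relate this question to earlier work.

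(\emph{Leader-follower and major-minor games}) Mean-field games go back to \cite{HMC,LL}, major players to \cite{H10}, and the linear-quadratic (LQ) leader-follower game with controlled diffusion to \cite{Y02}. Approximate Stackelberg equilibria for large populations are constructed in \cite{MB}, and recently in \cite{BHWY,CS}. Exact equilibria within decentralized strategies are obtained in \cite{CSW} for a two-level model. The Nash conditions in these works concern unilateral deviations.

(\emph{The unilateral rate}) Huang and Yang \cite{HY} improved $O(N^{-1/2})$ to $O(1/N)$ for symmetric LQ games with controlled diffusion and indefinite weights.

(\emph{Coalitions}) We use an approximate form of Aumann's strong equilibrium \cite{Au}. Gradwohl and Reingold \cite{GR} quantify the resilience of large games to coalitions. The closest work is \cite{CR1,CR2}, on mean-field games. There the equilibrium is fixed, members use private information, outsiders keep their controls, and one studies the largest fraction of players that cannot block at a given tolerance. Here coalitions are fully informed and reach across three levels, later movers react, and we optimize over strategy profiles. The terms $1/N$ and $\alpha_f^2$ below are single-level effects, and we claim no novelty for those two orders. The exponents $4/3$ and $8/3$ come from the major leader and the hierarchy.

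(\emph{Cheap sanctions}) Trigger strategies in $\e$-equilibria are due to Radner \cite{Ra}. Akerlof and Yellen \cite{AY} observed that a second-order private loss can have a first-order effect on others. Levine and Pesendorfer \cite{LP} study a large player's reactions to individual small players. Our construction uses all three ideas.

The exponents can be guessed as follows; the proofs are in Section 5.

\textbf{Step 1.} A fraction $\alpha_l$ of the minor leaders shift their controls by $\eta$. Each loses about $\eta^2$, and the major leader gains about $\alpha_l\eta$.

\textbf{Step 2.} The major leader repays them by a shift of size $\eta^2$, which costs it $\eta^4$. For $\eta$ of order $\alpha_l^{1/3}$, all parties gain at least a multiple of $\alpha_l^{4/3}$.

\textbf{Step 3.} The followers can take this gain from the major leader by a shift of size $\alpha_l^{4/3}$. That violates their own optimality by only $\alpha_l^{8/3}$.

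Under the convexity and well-posedness hypotheses (H1)--(H6), and for large $N$, we prove the following.
\begin{itemize}
\item For small $\alpha_l,\alpha_f$, the decentralized controls are the outcome of an equilibrium that resists coalitions with error $O(N^{-1}+\alpha_l^{4/3}+\alpha_f^{4/3})$.
\item Suppose also that the followers affect the major leader, and the major leader affects the minor leaders, at first order. Then the error improves to $O(N^{-1}+\alpha_f^2+\alpha_l^{8/3})$, and each leader is exactly optimal on the path.
\item Under similar nondegeneracy conditions, the exponents $2$ and $8/3$ are optimal among all strategy profiles, and no exact SNC equilibrium does better than $\alpha_l^{4/3}$.
\end{itemize}
The controls actually played are decentralized. The responses to deviations are centralized, as in \cite[Definition 2.1]{SHW}, and the sanctions are discontinuous in the announced controls.

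Section 2 fixes the formulation. Section 3 constructs the open-loop strategies, and Section 4 gives the consistency condition system with a Riccati criterion. Section 5 states and proves the main theorems. Section 6 treats a special case.

\section{Preliminary and formulation}

Let $\FF$ be the augmented filtration generated by all the $(\xi_a,W_a)$. Let $\FF^0$ be generated by $(\xi_0,W_0)$, and $\FF^a$ by $(\xi_0,W_0,\xi_a,W_a)$. Write $\HH$, $\HH^0$, $\HH^a$ for the corresponding spaces of progressively measurable processes, of any fixed dimension, with $\|h\|^2=\E\int_0^T|h|^2dt<\infty$. For a family of processes put $\|(h_a)\|_\infty=\max_a\|h_a\|$.

A control $u_a$ is \emph{admissible} if $u_a\in\HH$ and \emph{decentralized} if $u_a\in\HH^a$. A control profile is $w=(u_0,\bu,\bv)$, with $\bu=(u_i)_{i\in I_l}$ and $\bv=(u_j)_{j\in I_f}$. Its aggregate is $z(w)$. The average $M_l=M_l(\bu)$ depends only on $\bu$.

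\begin{remark}
In \cite{SHW} the filtrations of the minor agents are defined without $W_0$, and the consistency system is written with ordinary expectations. The adjoint equations of these agents contain $X_0$, however, so their optimal controls and limiting averages depend on $(\xi_0,W_0)$. We therefore include $\FF^0$ in $\FF^a$ and derive the system with $\FF^0$-adapted averages, as prescribed in Steps 1.2 and 4 of \cite[Section 2.1]{SHW}. Hypotheses (H3)--(H6) below are the counterparts, for this system, of the convexity and solvability assumptions made there.
\end{remark}

\begin{description}
\item[(H1)] The coefficients are constant matrices. The weights $Q_\nu,R_\nu,H_\nu$ are symmetric and may be indefinite.
\item[(H2)] The initial states are independent of each other and of the Brownian motions, and $\E|\xi_a|^2\le c_0$. The law of $\xi_0$ is fixed, and $\E\xi_a=0$ for $a\ne0$.
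\end{description}

\begin{definition}
A \emph{strategy profile} is a triple $(\hat\bu,\sU,\sV)$. Here $\hat\bu$ is a family of admissible controls, and $\sU:\bu\mapsto u_0$ and $\sV:(u_0,\bu)\mapsto\bv$ are arbitrary maps between admissible controls. Its \emph{outcome} is $\hat w=(\hat u_0,\hat\bu,\sV(\hat u_0,\hat\bu))$, where $\hat u_0=\sU(\hat\bu)$. For a set $S$ of agents, an \emph{$S$-deviation} is an admissible $w$ such that
\[
u_i=\hat u_i\ \ (i\in I_l\setminus S),\qquad u_0=\sU(\bu)\ \text{ if }0\notin S,\qquad u_j=\sV_j(u_0,\bu)\ \ (j\in I_f\setminus S).
\]
\end{definition}

Positive constants $C,c,\gamma$, and those implied by $O(\cdot)$, do not depend on the population sizes, the coalition sizes, the agent or the controls. The solution maps below are affine. The linear part of such a map, marked by a prime, is obtained by setting the initial states to zero. An estimate containing the symbol $\iota$ holds with $\iota=1$ for the maps and with $\iota=0$ for their linear parts.

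For an arbitrary $z=(X_0,M_l,M_f)\in\HH$ and $a\neq0$, let $J_a(u_a;z)$ be the cost \eqref{cost} with $z$ frozen in \eqref{Xa} and \eqref{cost}. The corresponding state is the \emph{auxiliary state}. In the same way, let $\cX(u_0,M_l,M_f)$ be the solution of \eqref{X0}, and $J_0(u_0;M_l,M_f)$ the major leader's cost. In particular $\cJ_a(w)=J_a(u_a;z(w))$. By the standard SDE estimate, each of these costs $J$ is a quadratic functional of the tuple $x$ of all its arguments, with
\begin{equation}\label{bounds}
\|DJ(x)\|\le C(\iota+\|x\|),\qquad\|D^2J\|\le C.
\end{equation}
The symbol $\nabla$ denotes the gradient with respect to the agent's own control. If a quadratic functional $\Phi$ has Hessian between $\gamma I$ and $CI$, then
\begin{equation}\label{gap}
\frac{\|\nabla\Phi(x)\|^2}{2C}\le\Phi(x)-\inf\Phi\le\frac{\|\nabla\Phi(x)\|^2}{2\gamma},\qquad
\|x-\operatorname{argmin}\Phi\|\le\frac{\|\nabla\Phi(x)\|}{\gamma}.
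\end{equation}

\section{Open-loop strategies}

\subsection{Open-loop strategies for the followers}

The first computation applies to both types $\nu\in\{l,f\}$, and we often omit the index $\nu$.

\begin{description}
\item[(H3)] For $\nu=l,f$ the Riccati equation
\[
\dot P+PA+A^\top P+C_\nu^\top PC_\nu+Q-\Theta^\top\Sigma\Theta=0,\qquad P(T)=H,
\]
where $\Sigma=R+D^\top PD$ and $\Theta=-\Sigma^{-1}(B^\top P+D^\top PC_\nu)$, has a solution with $\Sigma>0$ on $[0,T]$.
\end{description}
This is the Riccati form of uniform convexity; see \cite{SLY}. By It\^o's formula, the Hessian form of $J_a(\cdot\,;z)$ is $\E\int_0^T|h-\Theta X^h|^2_\Sigma dt$, where $X^h$ is the state with control $h$ and zero data. The closed-loop equation gives $\|h\|\le C\|h-\Theta X^h\|$. Hence $\nabla^2J_a\ge\gamma I$ on $\HH$. Put
\begin{gather*}
\hat A=A+B\Theta,\qquad \hat C=C_\nu+D\Theta,\qquad \hat B=-B\Sigma^{-1}B^\top,\\
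\hat E=E^1-B\Sigma^{-1}D^\top PE^2,\qquad
\hat Qz=(\hat C^\top PE^2+PE^1)M_\nu-Q\Gamma_\nu z.
\end{gather*}
For $z\in\HH$, solve in turn
\begin{equation}\label{phi}
\begin{aligned}
-d\varphi&=(\hat A^\top\varphi+\hat Qz)dt-\textstyle\sum_b\psi_b\,dW_b,&\varphi(T)&=0,\\
dm&=(\hat Am+\hat B\varphi+\hat EM_\nu)dt,&m(0)&=0,
\end{aligned}
\end{equation}
where $b$ runs over all agents. Define bounded linear maps by
\[
\cK_\nu z=m,\qquad\kappa_\nu z=-\Sigma^{-1}(B^\top\varphi+D^\top PE^2M_\nu).
\]
In the next lemma $z$ may depend on every private noise.

\begin{lemma}\label{L:br}
Assume (H1)--(H3), and let $z\in\HH$ and $\rho=(\rho_a)_{a\in I_\nu}$ be given. There are unique controls with $\nabla J_a(u_a;z)=\rho_a$ for $a\in I_\nu$. They and the average $\tilde M$ of their auxiliary states satisfy
\[
\|u_a\|\le C(\iota+\|z\|+\|\rho\|_\infty),\qquad
\|\tilde M-\cK_\nu z\|\le C\|\rho\|_\infty+CN^{-1/2}(\iota+\|z\|).
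\]
If $\rho=0$ and $z\in\HH^0$, then $u_a=\Theta X_a+\kappa_\nu z\in\HH^a$.
\end{lemma}

\begin{proof}
Existence, uniqueness and the first bound follow from $\nabla^2J_a\ge\gamma I$ and \eqref{bounds}. Replacing $\rho_a$ by $0$ moves $u_a$ by at most $\|\rho_a\|/\gamma$, so we may take $\rho=0$.

Let $(\varphi^a,\psi^a)$ solve the backward equation in \eqref{phi} with $\hat C^\top\psi^a_a$ added to its driver. Consider the control
\[
u_a=\Theta X_a-\Sigma^{-1}(B^\top\varphi^a+D^\top\psi^a_a+D^\top PE^2M_\nu).
\]
By It\^o's formula, $Y=PX_a+\varphi^a$ solves the adjoint equation
\[
-dY=\big(A^\top Y+C_\nu^\top Z_a+Q(X_a-\Gamma_\nu z)\big)dt-\textstyle\sum_bZ_b\,dW_b,\qquad Y(T)=HX_a(T),
\]
with $Z_a=P(C_\nu X_a+Du_a+E^2M_\nu)+\psi^a_a$. Thus $\nabla J_a=Ru_a+B^\top Y+D^\top Z_a=0$.

The constant in the standard BSDE estimate does not depend on the number of Brownian motions. That estimate gives
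\[
\textstyle\sum_b\|\psi_b\|^2\le C\|z\|^2,\qquad\|\varphi^a-\varphi\|+\|\psi_a^a-\psi_a\|\le C\|\psi_a\|.
\]
Hence $u_a=\Theta X_a+\kappa_\nu z+e_a$ with $\|e_a\|\le C\|\psi_a\|$. By the Cauchy--Schwarz inequality, the average $\bar e$ of the $e_a$ has norm at most $CN^{-1/2}\|z\|$. Now
\[
d(\tilde M-m)=\big(\hat A(\tilde M-m)+B\bar e\big)dt+\frac1{N_\nu}\sum_{a\in I_\nu}(C_\nu X_a+Du_a+E^2M_\nu)dW_a.
\]
The stochastic integrals are orthogonal, and so are the $\xi_a$. Gronwall's inequality gives the second bound. If $z\in\HH^0$, then $\varphi\in\HH^0$ and $\psi_a=0$ for $a\ne0$, so $e_a=0$.
\end{proof}

Given $u_0$ and the minor leaders' average $M$, the followers' consistency condition is
\begin{equation}\label{ccf}
M_f=\cK_f\big(\cX(u_0,M,M_f),M,M_f\big).
\end{equation}
Let $\cL_fM_f=\cK_f(\cX'(0,0,M_f),0,M_f)$.
\begin{description}
\item[(H4)] $I-\cL_f$ is invertible on $\HH$, and $\|(I-\cL_f)^{-1}\|\le C$.
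\end{description}
We write $\sz(u_0,M)$ for the aggregate determined by \eqref{ccf}, and $\sz_f$ for its last component.

\subsection{Open-loop strategies for the major leader}

The major leader anticipates \eqref{ccf}, so its cost is $G(u_0,M)=J_0(u_0;M,\sz_f(u_0,M))$.
\begin{description}
\item[(H5)] The Hessian of $G$ in $u_0$ is at least $\gamma I$ on $\HH$.
\end{description}
Let $\br(M)$ be the minimizer of $G(\cdot,M)$. Hypotheses (H3) and (H5) hold whenever $Q_\nu,H_\nu\ge0$ and $R_\nu>0$ for all three types.

\subsection{Open-loop strategies for the minor leaders}

The remaining consistency condition is
\begin{equation}\label{ccl}
M=\cK_l\,\sz(\br(M),M).
\end{equation}
Let $\cL_l$ be the linear part of its right-hand side.
\begin{description}
\item[(H6)] $I-\cL_l$ is invertible on $\HH$, and $\|(I-\cL_l)^{-1}\|\le C$.
\end{description}
Let $\bar M_l$ solve \eqref{ccl}, and put $\bar u_0=\br(\bar M_l)$ and $\bar z=(\bar X_0,\bar M_l,\bar M_f)=\sz(\bar u_0,\bar M_l)$.

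These processes belong to $\HH^0$. Indeed, let $\Pi$ be the orthogonal projection onto $\HH^0$. Conditioning \eqref{X0} and \eqref{phi} on $\FF^0$ shows that $\cX$ and $\cK_\nu$ commute with $\Pi$. By uniqueness, so does $\sz$. Therefore $G(u_0,M)$ is the sum of $G(\Pi u_0,\Pi M)$ and a quadratic form in $(u_0-\Pi u_0,M-\Pi M)$, and $\br$ commutes with $\Pi$. Uniqueness in \eqref{ccl} now gives $\Pi\bar M_l=\bar M_l$. In particular $(\bar u_0,\bar z)$ does not depend on $N_l,N_f$.

The \emph{mean-field controls} $\bar w=(\bar u_0,\bar\bu,\bar\bv)$ are completed by
\begin{equation}\label{mf}
\bar u_a=\Theta_\nu\bar X_a+\kappa_\nu\bar z,\qquad a\in I_\nu,
\end{equation}
where $\bar X_a$ is the auxiliary state for $\bar z$. They are decentralized, and $\nabla J_a(\bar u_a;\bar z)=0$.

\section{The Consistency Condition System}

This section writes the construction as a forward-backward SDE and gives a test for (H4) and (H6). Write $\hat Q_fz=\hat Q_{f0}X_0+\hat Q_{fl}M_l+\hat Q_{ff}M_f$ and $\varrho=Q_0(X_0-\Gamma_0z)$. Let $\simeq$ denote equality up to the differential of a square-integrable martingale. The system consists of \eqref{X0} and
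\begin{equation}\label{CC}
\left\{\begin{aligned}
dM_\nu&=\big((\hat A_\nu+\hat E_\nu)M_\nu+\hat B_\nu\varphi_\nu\big)dt,\qquad
-d\varphi_\nu\simeq(\hat A_\nu^\top\varphi_\nu+\hat Q_\nu z)dt,\qquad\nu=l,f,\\
d\chi&=(\hat A_f\chi+\hat B_fq)dt,\\
-dY_0&\simeq(A_0^\top Y_0+C_0^\top Z_0+\varrho+\hat Q_{f0}^\top\chi)dt,\\
-dq&\simeq(\hat A_f^\top q+\mu)dt,\\
\mu&=\hat E_f^\top q+(F_0^1)^\top Y_0+(F_0^2)^\top Z_0-(1-\lambda_0)\varrho+\hat Q_{ff}^\top\chi,\\
0&=R_0u_0+B_0^\top Y_0+D_0^\top Z_0.
\end{aligned}\right.
\end{equation}
Here $Z_0$ is the $dW_0$-coefficient of $Y_0$. The boundary conditions are $M_\nu(0)=\chi(0)=0$, $\varphi_\nu(T)=q(T)=0$ and $Y_0(T)=H_0X_0(T)$.

To justify this under (H4), fix $(u_0,M_l)$ and let $z=\sz(u_0,M_l)$. Any given $\mu$ determines $q$, $\chi$ and $Y_0$ in turn. By It\^o duality, the equation for $\mu$ then reads $\mu=\cL_f^*\mu+\partial_{M_f}J_0$, which has exactly one solution. Now vary $u_0$, and apply It\^o's formula to
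$\langle Y_0,\Delta X_0\rangle+\langle q,\Delta M_f\rangle-\langle\chi,\Delta\varphi_f\rangle$.
This gives $\nabla G=R_0u_0+B_0^\top Y_0+D_0^\top Z_0$. So the last line of \eqref{CC} says that $u_0=\br(M_l)$.

If $R_0$ is invertible, eliminate $u_0$ and put $\mathbb X=(X_0,M_l,M_f,\chi)$, $\mathbb Y=(Y_0,\varphi_l,\varphi_f,q)$. The system takes the form
\begin{equation}\label{FB}
\begin{aligned}
d\mathbb X&=(\mathbf A\mathbb X+\mathbf B\mathbb Y+\mathbf E\mathbb Z)dt+(\mathbf C\mathbb X+\mathbf D\mathbb Y+\mathbf F\mathbb Z)dW_0,\\
-d\mathbb Y&\simeq(\mathbf Q\mathbb X+\mathbf A_1\mathbb Y+\mathbf C_1\mathbb Z)dt,\qquad\mathbb Y(T)=\mathbf H\mathbb X(T),
\end{aligned}
\end{equation}
with continuous deterministic coefficients, where $\mathbb Z$ is the $dW_0$-coefficient of $\mathbb Y$. The \emph{followers' subsystem}, with $\mathbb X=(X_0,M_f)$, $\mathbb Y=\varphi_f$ and $u_0=M_l=0$, has the same form. The associated Riccati equation is
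\begin{equation}\label{Ric}
\dot{\mathbf P}+\mathbf P(\mathbf A+\mathbf{BP})+\mathbf A_1\mathbf P+\mathbf Q+(\mathbf{PE}+\mathbf C_1)(I-\mathbf{PF})^{-1}\mathbf P(\mathbf C+\mathbf{DP})=0,\quad\mathbf P(T)=\mathbf H.
\end{equation}

\begin{proposition}
Assume (H1)--(H3). If \eqref{Ric} is solvable on $[0,T]$ for the followers' subsystem, then (H4) holds. If also (H5) holds, $R_0$ is invertible, and \eqref{Ric} is solvable on $[0,T]$ for the full system, then (H6) holds. Solvability includes invertibility of $I-\mathbf{PF}$.
\end{proposition}

\begin{proof}
We use the decoupling of \cite{Y99}. With $M_\nu-e$ as forward unknown, the equation $(I-\cL_\nu)M_\nu=e$ is equivalent to the respective system \eqref{FB}, with $\mathbb X(0)=0$ and source terms of norm at most $C\|e\|$. Put $\mathbb U=\mathbb Y-\mathbf P\mathbb X$, and let $\mathbb V$ be its $dW_0$-coefficient. Up to a source term,
\[
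\mathbb Z=(I-\mathbf{PF})^{-1}\big(\mathbf P(\mathbf C+\mathbf{DP})\mathbb X+\mathbf{PD}\,\mathbb U+\mathbb V\big).
\]
By \eqref{Ric}, $\mathbb X$ cancels from the drift of $\mathbb U$. The system is thus equivalent to a linear BSDE for $\mathbb U$ with $\mathbb U(T)=0$, followed by a linear SDE for $\mathbb X$. Each has a unique solution, of norm at most $C\|e\|$.
\end{proof}

\section{$\e$-Nash Equilibrium Analysis}

Hypotheses (H1)--(H6) are in force throughout this section. Fix integers $1\le k_\nu\le N_\nu$, and put $\alpha_\nu=k_\nu/N_\nu$ and $\alpha=\max\{\alpha_l,\alpha_f\}$. A \emph{coalition} is a nonempty set of agents with at most $k_l$ minor leaders and at most $k_f$ followers. It may contain the major leader.

\begin{definition}\label{D}
A strategy profile $(\hat\bu,\sU,\sV)$ with outcome $\hat w$ is a \emph{$(k_l,k_f)$-strong $\e$-SNC equilibrium} if:
\begin{enumerate}
\item[(a)] for every $(u_0,\bu)$, $\sV(u_0,\bu)$ is an $\e$-Nash equilibrium of the followers;
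\item[(b)] for every $\bu$, $\sU(\bu)$ minimizes $u_0\mapsto\cJ_0(u_0,\bu,\sV(u_0,\bu))$ up to $\e$;
\item[(c)] for every coalition $S$ and every $S$-deviation $w$, some $a\in S$ has $\cJ_a(w)\ge\cJ_a(\hat w)-\e$.
\end{enumerate}
All alternative controls range over $\HH$.
\end{definition}

The rates depend on four first-order effects. For $h\in\HH^0$, let $\cT_\nu h$ solve $\dot m=(A_\nu+E^1_\nu)m+B_\nu h$, $m(0)=0$. With $i\in I_l$ and $j\in I_f$, define linear functionals on $\HH^0$ by
\begin{equation}\label{Lam}
\begin{aligned}
\Lambda_{0f}(h)&=\partial_{M_f}J_0(\bar u_0;\bar M_l,\bar M_f)[\cT_fh],&
\Lambda_{l0}(h)&=\partial_zJ_i(\bar u_i;\bar z)[\sz'(h,0)],\\
\Lambda_{0l}(h)&=\partial_MG(\bar u_0,\bar M_l)[\cT_lh],&
\Lambda_{ff}(h)&=\partial_zJ_j(\bar u_j;\bar z)[(\cX'(0,0,\cT_fh),0,\cT_fh)].
\end{aligned}
\end{equation}
The first index is the type affected and the second is the type that moves. These functionals do not depend on $i,j,N_l,N_f$. Indeed, $\xi_i$ and $\xi_j$ enter them linearly, are centered, and are independent of the other random variables involved.

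We state the main results first and prove them in the rest of the section.

\begin{theorem}\label{T1}
Assume (H1)--(H6). There are $C,N_0,\alpha_0>0$ such that the following hold for $N\ge N_0$ and $\alpha\le\alpha_0$.
\begin{enumerate}
\item[(i)] The decentralized controls $\bar w$ are the outcome of a $(k_l,k_f)$-strong $\e$-SNC equilibrium with $\e=C(N^{-1}+\alpha^{4/3})$.
\item[(ii)] If $\Lambda_{0f}\ne0$ and $\Lambda_{l0}\ne0$, they are the outcome of such an equilibrium with
\[
\e=C\big(N^{-1}+\alpha_f^2+\alpha_l^{8/3}\big).
\]
In this equilibrium, any deviation of a coalition that changes some leader's control strictly raises the cost of one of its members. In particular, each leader is exactly optimal on the path.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Assume (H1)--(H6). There are $c,N_0,k_0>0$ such that, for $N\ge N_0$, every $(k_l,k_f)$-strong $\e$-SNC equilibrium, whether or not its outcome is decentralized, satisfies:
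\begin{enumerate}
\item[(i)] $\e\ge c\,\alpha_f^2$, if $\Lambda_{ff}\ne0$ and $k_f\ge k_0$;
\item[(ii)] $\e\ge c\,\alpha_l^{8/3}$, if $\Lambda_{0l}\ne0$, $\Lambda_{l0}\ne0$ and $k_l\ge k_0$;
\item[(iii)] $\e\ge c\,\alpha_l^{4/3}$, if the conditions of (ii) hold and either every $\sV(u_0,\bu)$ is an exact Nash equilibrium, or $\lambda_0=1$ and $F_0^1=F_0^2=0$.
\end{enumerate}
\end{theorem}

For $k_l=k_f=1$, Theorem \ref{T1}(i) gives the unilateral property with $O(1/N)$ in place of $O(N^{-1/2})$. From now on $N\ge N_0$, and $N_0$ is enlarged finitely many times.

\begin{lemma}\label{L:var}
If the controls change by $(h_a)$, then
\[
\|\Delta M_\nu\|\le\frac C{N_\nu}\sum_{a\in I_\nu}\|h_a\|,\qquad
\|\Delta X_0\|\le C(\|h_0\|+\|\Delta M_l\|+\|\Delta M_f\|).
\]
If $k$ agents of type $\nu$ add the same $h\in\HH^0$ and the others of that type add nothing, then
\begin{equation}\label{shift}
\Big\|\Delta M_\nu-\frac k{N_\nu}\cT_\nu h\Big\|\le C\frac{\sqrt k}{N_\nu}\|h\|.
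\end{equation}
For $a\in I_\nu$,
\begin{equation}\label{own}
\|\nabla\cJ_a(w)-\nabla J_a(u_a;z(w))\|\le CN_\nu^{-1}(\iota+\|u_a\|+\|z(w)\|),
\end{equation}
and the Hessian of $\cJ_a$ in $u_a$ lies between $\frac\gamma2I$ and $CI$.
\end{lemma}

\begin{proof}
The SDE estimate gives
\[
(\E|\Delta X_a(t)|^2)^{1/2}\le C\|h_a\|+C\Big(\int_0^t\E|\Delta M_\nu|^2ds\Big)^{1/2}.
\]
Average over $a$, square, and apply Gronwall's inequality. This bounds $\Delta M_\nu$, and the bound on $\Delta X_0$ follows from \eqref{X0}.

In \eqref{shift}, the difference solves a linear equation driven by $N_\nu^{-1}\sum_a\sigma_a\,dW_a$, where $\sigma_a$ is the change in the diffusion coefficient of $X_a$. The bound follows from
\[
\textstyle\sum_a\|\sigma_a\|^2\le C(k\|h\|^2+N_\nu\|\Delta M_\nu\|^2)\le Ck\|h\|^2.
\]
Finally, the derivative of $z(w)$ in $u_a$ has norm at most $C/N_\nu$. The chain rule and \eqref{bounds} give the last two claims.
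\end{proof}

The costs of the major leader and the followers depend on $\bu$ only through $M=M_l(\bu)$. In the next two lemmas $M$ is any element of $\HH$.

\begin{lemma}\label{L:fol}
For all $u_0$, $M$ and $r=(r_j)_{j\in I_f}$, there is a unique $\bv=V(u_0,M,r)$ with $\nabla\cJ_j=r_j$ for all $j\in I_f$. The map $V$ and the resulting aggregate $\sz^N(u_0,M,r)$ are affine, and
\begin{align*}
\|V(u_0,M,r)\|_\infty&\le C(\iota+\|u_0\|+\|M\|+\|r\|_\infty),\\
\|\sz^N(u_0,M,r)-\sz(u_0,M)\|&\le C\|r\|_\infty+CN^{-1/2}(\iota+\|u_0\|+\|M\|).
\end{align*}
\end{lemma}

\begin{proof}
We first solve $\nabla J_j(u_j;z(w))=\rho_j$, $j\in I_f$. Given a candidate $M_f$, put $z=(\cX(u_0,M,M_f),M,M_f)$ and take the controls of Lemma \ref{L:br}. They solve the system with aggregate $z$ exactly when $\tilde M=M_f$, and every solution arises in this way.

By Lemma \ref{L:br} with $\iota=0$, the linear part of $M_f\mapsto\tilde M$ is within $CN^{-1/2}$ of $\cL_f$. By (H4), there is a unique fixed point, and it has norm at most $C(\iota+\|u_0\|+\|M\|+\|\rho\|_\infty)$. It solves \eqref{ccf} up to the error in Lemma \ref{L:br}. A second use of (H4) gives both stated bounds, with $\rho$ in place of $r$.

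Call this solution $\bv(\rho)$, and let $d_j=\nabla\cJ_j-\nabla J_j$. It remains to solve $\rho=r-d(\bv(\rho))$. By \eqref{own}, the right-hand side is affine in $\rho$ with Lipschitz constant $C/N$ in $\|\cdot\|_\infty$. So there is a unique solution, and
\[
\|\rho\|_\infty\le2\|r\|_\infty+CN^{-1}(\iota+\|u_0\|+\|M\|).\qedhere
\]
\end{proof}

\begin{lemma}\label{L:maj}
Let $G^N(u_0,M,r)=J_0(u_0;M,\sz^N_f(u_0,M,r))$. Its second derivatives are bounded by $C$, and its Hessian in $u_0$ is at least $\frac\gamma2I$. If $D$ denotes the derivative in $(u_0,M)$, then
\[
\|DG^N(u_0,M,r)-DG(u_0,M)\|\le C\|r\|_\infty+CN^{-1/2}(1+\|u_0\|+\|M\|).
\]
\end{lemma}

\begin{proof}
Both $G^N(\cdot,\cdot,r)$ and $G$ are compositions of $J_0$ with affine maps. Lemma \ref{L:fol} bounds the difference of these maps, and shows that their linear parts differ by $O(N^{-1/2})$. Apply the chain rule, \eqref{bounds} and (H5).
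\end{proof}

We also record Taylor's formula for an agent $a\ne0$. For control profiles $w,\tilde w$, put $h=\tilde u_a-u_a$ and $y=z(\tilde w)-z(w)$. Then
\begin{equation}\label{Tay}
\begin{gathered}
\cJ_a(\tilde w)-\cJ_a(w)=\langle\nabla J_a(u_a;z(w)),h\rangle+\partial_zJ_a(u_a;z(w))[y]+\mathcal R,\\
\tfrac\gamma4\|h\|^2-C\|y\|^2\le\mathcal R\le C(\|h\|^2+\|y\|^2).
\end{gathered}
\end{equation}

\begin{lemma}\label{L:res}
Put $z^*=(X_0^*,M_l^*,M_f^*)=z(\bar w)$, $\bar r=(\nabla\cJ_j(\bar w))_{j\in I_f}$ and $\bar r_0=\nabla G^N(\bar u_0,M_l^*,\bar r)$. For all $a\ne0$,
\[
\|z^*-\bar z\|+\|\nabla J_a(\bar u_a;z^*)\|+\|\nabla\cJ_a(\bar w)\|+\|\bar r_0\|\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Since $\cK_\nu\bar z=\bar M_\nu$, Lemma \ref{L:br} shows that the average $\tilde M_\nu$ of the $\bar X_a$ is within $CN^{-1/2}$ of $\bar M_\nu$. The true and auxiliary states have the same controls, so
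\[
\E|M^*_\nu-\tilde M_\nu|^2(t)\le C\int_0^t\E|M_\nu^*-\bar M_\nu|^2ds\le C\int_0^t\E|M_\nu^*-\tilde M_\nu|^2ds+\frac CN.
\]
Gronwall's inequality and \eqref{X0} bound $z^*-\bar z$. For the other terms, recall that $\nabla J_a(\bar u_a;\bar z)=0$ and $\nabla G(\bar u_0,\bar M_l)=0$, and use \eqref{bounds}, \eqref{own} and Lemma \ref{L:maj}.
\end{proof}

By \eqref{gap}, a minor leader or follower therefore also gains at most $C/N$ when all other controls are frozen at $\bar w$.

\subsection{The equilibrium strategies}

In case (ii) of Theorem \ref{T1}, fix $\pi_0,\pi_f\in\HH^0$ with $\Lambda_{l0}(\pi_0)=\Lambda_{0f}(\pi_f)=2$. Let $p\in[0,\rho_0]$ be the size of the sanctions, where $\rho_0\le1$ is a constant fixed below. In case (i), take $p=0$. No constant $C$ will depend on $p$.

Let $U(M)$ be the solution of $\nabla G^N(U(M),M,\bar r)=\bar r_0$. By Lemma \ref{L:maj}, $U$ is affine and $C$-Lipschitz, and $U(M_l^*)=\bar u_0$. Writing $M=M_l(\bu)$, define
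\begin{equation}\label{strat}
\begin{aligned}
\sU(\bu)&=U(M)+p\,\pi_0\,1_{\{\bu\ne\bar\bu\}},\\
\sV_j(u_0,\bu)&=V_j(u_0,M,\bar r)+p\,\pi_f\,1_{\cP}(u_0,\bu),\\
\cP&=\big\{(u_0,\bu):\ u_0\ne\sU(\bu),\ \|u_0-\bar u_0\|+\|M-M_l^*\|\le\rho_0\big\}.
\end{aligned}
\end{equation}
The indicators compare announced controls as elements of $\HH$. They are deterministic numbers, so the responses are adapted. The outcome of $(\bar\bu,\sU,\sV)$ is $\bar w$.

\begin{lemma}\label{L:sub}
If $\rho_0$ is small enough, then
\begin{equation}\label{sanc}
\cJ_0(u_0,\bu,\sV(u_0,\bu))\ge G^N(u_0,M,\bar r)+p\,1_\cP,
\end{equation}
with equality outside $\cP$. Conditions (a) and (b) of Definition \ref{D} hold with $\e=C(N^{-1}+p^2)$.
\end{lemma}

\begin{proof}
On $\cP$, by \eqref{shift}, the sanction changes $M_f$ by $p\,\cT_f\pi_f+O(pN^{-1/2})$. Along this change, the argument of $J_0$ stays within $C(\rho_0+N^{-1/2})$ of $(\bar u_0;\bar M_l,\bar M_f)$. So $\cJ_0$ rises by at least $p(2-C\rho_0-CN^{-1/2})\ge p$. This proves \eqref{sanc}.

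For every $(u_0,\bu)$, follower $j$'s gradient at $\sV(u_0,\bu)$ is $\bar r_j+O(p)$, by \eqref{bounds} and \eqref{own} with $\iota=0$. Hence \eqref{gap} gives (a). For every $\bu$, we have $\nabla G^N(\sU(\bu),M,\bar r)=\bar r_0+O(p)$, and \eqref{sanc} is an equality at $u_0=\sU(\bu)$. Hence \eqref{gap} gives (b).
\end{proof}

Condition (c) holds trivially if some member's cost rises. So fix a coalition $S$ and an $S$-deviation $w$ such that
\begin{equation}\label{noloss}
\cJ_a(w)\le\cJ_a(\bar w)\qquad\text{for all }a\in S.
\end{equation}
Put
\[
\delta=\|u_0-\bar u_0\|,\qquad\eta=\max\{\|\bu-\bar\bu\|_\infty,\|\bv-\sV(u_0,\bu)\|_\infty\},\qquad s=\delta+\alpha\eta+p.
\]
Only members contribute to $\eta$. Lemmas \ref{L:var} and \ref{L:fol} therefore give
\begin{equation}\label{sizes}
\begin{aligned}
\|M-M_l^*\|+\|z(w)-z(u_0,\bu,\sV(u_0,\bu))\|&\le C\alpha\eta,\\
\|\sV(u_0,\bu)-\bar\bv\|_\infty+\|z(w)-z^*\|&\le Cs.
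\end{aligned}
\end{equation}
By \eqref{Tay} and Lemma \ref{L:res}, every $a\ne0$ satisfies
\begin{equation}\label{minor}
\cJ_a(w)-\cJ_a(\bar w)\ge\tfrac\gamma8\|u_a-\bar u_a\|^2+\partial_zJ_a(\bar u_a;z^*)[z(w)-z^*]-C(s^2+N^{-1}).
\end{equation}
The middle term is $O(s)$. Together with \eqref{noloss} and \eqref{sizes}, this yields
\begin{equation}\label{eta}
\eta^2\le C(s+s^2+N^{-1}),\qquad
\cJ_a(\bar w)-\cJ_a(w)\le C(s+s^2+N^{-1})\quad(a\ne0).
\end{equation}

In case (ii) we take
\begin{equation}\label{p}
p=K(\alpha^{4/3}+N^{-1}).
\end{equation}
The constant $K\ge1$ is chosen large first. Then $\alpha_0$ and $1/N_0$ are chosen small, so that $p$ is as small as required. Note that $\alpha^2+N^{-1}\le p/K$.

\subsection{Major leader agent's perturbation}

\begin{lemma}\label{L:A}
If $\alpha_0$ is small and \eqref{noloss} holds, then
\[
\cJ_0(w)-\cJ_0(\bar w)\ge p\,1_\cP+\tfrac\gamma{16}\delta^2-K_1(\alpha^{4/3}+p^2+N^{-1}),
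\]
where the constant $K_1$ does not depend on $p$.
\end{lemma}

\begin{proof}
By \eqref{sizes}, replacing $\bv$ by $\sV(u_0,\bu)$ changes $\cJ_0$ by at most $C(1+s)\alpha\eta$. By Lemmas \ref{L:maj} and \ref{L:res},
\[
G^N(u_0,M,\bar r)-G^N(\bar u_0,M_l^*,\bar r)\ge\tfrac\gamma4\delta^2-CN^{-1/2}\delta-C(1+s)\alpha\eta.
\]
Since $\cJ_0(\bar w)=G^N(\bar u_0,M_l^*,\bar r)$, \eqref{sanc} and Young's inequality give
\begin{equation}\label{major}
\cJ_0(w)-\cJ_0(\bar w)\ge p\,1_\cP+\tfrac\gamma8\delta^2-C(\alpha\eta+\alpha^2\eta^2+N^{-1}).
\end{equation}
For small $\alpha_0$, the terms containing $\eta$ on the right of \eqref{eta} can be absorbed. This leaves $\eta^2\le C(\delta+\delta^2+p+\alpha^2+N^{-1})$. Hence
\[
\alpha\eta+\alpha^2\eta^2\le C\big(\alpha\sqrt\delta+\alpha\delta+\alpha^2\delta^2+\alpha\sqrt p+\alpha^2+N^{-1}\big).
\]
For every $\tau>0$, Young's inequality gives $\alpha\sqrt\delta+\alpha\delta\le\tau\delta^2+C_\tau\alpha^{4/3}$. It also gives $\alpha\sqrt p\le p^2+\alpha^{4/3}$. Insert these bounds in \eqref{major}, with $\tau$ and $\alpha_0$ small.
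\end{proof}

\noindent\textbf{Part A of the proof of Theorem \ref{T1}.}
Suppose $u_0\ne\sU(\bu)$, so that $0\in S$. In case (i), Lemma \ref{L:A} bounds the major leader's gain by $K_1(\alpha^{4/3}+N^{-1})$, as (c) requires.

In case (ii), Lemma \ref{L:A} and \eqref{noloss} give $\delta^2\le Cp$, and then $\eta\le C$. Thus $\delta+\|M-M_l^*\|\le C\sqrt p\le\rho_0$, so $(u_0,\bu)\in\cP$. Lemma \ref{L:A} now gives
\[
\cJ_0(w)-\cJ_0(\bar w)\ge p\,(1-K_1/K-K_1p)>0.
\]
This contradicts \eqref{noloss}. Every deviation of this kind therefore harms a member.\hfill$\square$

\subsection{Minor leader agents' perturbation}

\noindent\textbf{Part B of the proof of Theorem \ref{T1}.}
Suppose $u_0=\sU(\bu)$ and $\bu\ne\bar\bu$. Then $S$ contains a minor leader $i$, and $u_0-\bar u_0=p\pi_0+O(\alpha\eta)$. So $s\le C(p+\alpha\eta)$, and absorption in \eqref{eta} gives
\[
\eta^2+s\le C(p+\alpha^2+N^{-1}).
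\]
In case (i), \eqref{eta} then bounds the gain of $i$ by $C(\alpha^2+N^{-1})$, as (c) requires.

In case (ii), we have $\eta^2+s\le Cp$. Since $(u_0,\bu)\notin\cP$, Lemma \ref{L:fol} and \eqref{sizes} give
\[
z(w)-z^*=p\,\sz'(\pi_0,0)+O(pN^{-1/2}+\alpha\sqrt p).
\]
Insert this in \eqref{minor}, and use $\|z^*-\bar z\|\le CN^{-1/2}$ and $\Lambda_{l0}(\pi_0)=2$:
\begin{align*}
\cJ_i(w)-\cJ_i(\bar w)&\ge2p-C\big(pN^{-1/2}+\alpha\sqrt p+p^2+N^{-1}\big)\\
&\ge p\,\big(2-C(N^{-1/2}+K^{-1/2}+p)\big)>0.
\end{align*}
This again contradicts \eqref{noloss}.\hfill$\square$

\subsection{Follower agents' perturbation}

\noindent\textbf{Part C of the proof of Theorem \ref{T1}.}
The remaining case is $\bu=\bar\bu$ and $u_0=\bar u_0$. If $w=\bar w$, nobody gains. Otherwise $S$ contains a follower. No sanction is applied, $\sV(u_0,\bu)=\bar\bv$, and $\|z(w)-z^*\|\le C\alpha_f\eta$. So \eqref{minor} and \eqref{eta} hold with $s=\alpha_f\eta$. It follows that $\eta^2+s\le C(\alpha_f^2+N^{-1})$, and that this follower gains at most $C(\alpha_f^2+N^{-1})$.

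In case (i), Parts A--C and Lemma \ref{L:sub} with $p=0$ prove the claim. In case (ii), Parts A and B prove the last assertion of the theorem, and Part C gives (c) with error $C(\alpha_f^2+N^{-1})$. By Lemma \ref{L:sub} and \eqref{p}, conditions (a) and (b) hold with error
\[
C(N^{-1}+\alpha^{8/3})\le C(N^{-1}+\alpha_f^2+\alpha_l^{8/3}).
\]
This completes the proof of Theorem \ref{T1}.\hfill$\square$

\subsection{Optimality of the exponents}

Now let $(\hat\bu,\sU,\sV)$ be any $(k_l,k_f)$-strong $\e$-SNC equilibrium, with outcome $\hat w$. Put $\hat z=z(\hat w)$ and $\hat M=M_l(\hat\bu)$. We may assume $\e\le1$. Set $\beta=\e$ when proving Theorem \ref{T2}(iii), and $\beta=\sqrt\e$ otherwise. In both cases $\e\le\beta\le1$.

By (a), \eqref{gap} and Lemma \ref{L:fol}, we have $\sV(u_0,\bu)=V(u_0,M,r)$, where $r$ depends on $(u_0,\bu)$ and $\|r\|_\infty\le C\sqrt\e$. Consequently, for all $(u_0,\bu)$,
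\begin{equation}\label{resp}
\begin{aligned}
\|z(u_0,\bu,\sV(u_0,\bu))-\sz^N(u_0,M,0)\|&\le C\sqrt\e,\\
|\cJ_0(u_0,\bu,\sV(u_0,\bu))-G^N(u_0,M,0)|&\le C\beta(1+\|u_0\|+\|M\|).
\end{aligned}
\end{equation}
In case (iii) the second difference is zero, because either $r=0$ or $J_0$ does not depend on $M_f$.

The next lemma limits what any system of sanctions can enforce. Each level of the hierarchy takes one square root of the tolerance.

\begin{lemma}\label{L:casc}
Put $\omega=\beta^{1/4}+N^{-1/2}$. If $\omega$ is below a positive constant, then for $i\in I_l$ and $j\in I_f$,
\begin{gather*}
\|\nabla J_j(\hat u_j;\hat z)\|\le C(\e^{1/2}+N_f^{-1}),\qquad
\|\nabla G^N(\hat u_0,\hat M,0)\|\le C\beta^{1/2},\\
\|\nabla J_i(\hat u_i;\hat z)\|\le C(\beta^{1/4}+N_l^{-1}),\qquad
\|\hat w-\bar w\|_\infty+\|\hat z-\bar z\|\le C\omega.
\end{gather*}
\end{lemma}

\begin{proof}
Fix any $\bu$, and put $u_0=\sU(\bu)$ and $g=\nabla G^N(u_0,M,0)$. Then $\|g\|\le C(1+\|u_0\|+\|M\|)$. Test (b) with $u_0-cg$ for a small constant $c$. By \eqref{resp},
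\begin{equation}\label{g0}
\|g\|^2\le C\beta(1+\|u_0\|+\|M\|).
\end{equation}
Let $\br^N(M)$ minimize $G^N(\cdot,M,0)$. By Lemma \ref{L:maj}, $\br^N$ is affine and $C$-Lipschitz, and $\|\br^N(M)-\br(M)\|\le CN^{-1/2}(1+\|M\|)$. Apply \eqref{gap} to \eqref{g0}, and absorb the term $\|u_0\|$ using the smallness of $\beta$. With \eqref{resp}, this gives, for every $\bu$,
\begin{equation}\label{cont}
\|\sU(\bu)-\br^N(M)\|+\|z_\bu-\sz^N(\br^N(M),M,0)\|\le C\sqrt\beta\,(1+\|M\|).
\end{equation}
Here $z_\bu$ is the aggregate that results when $\sU$ and $\sV$ answer $\bu$.

Put $L=1+\|\hat\bu\|_\infty$ and $g_i=\nabla J_i(\hat u_i;\hat z)$. Then $\hat M$, $\hat z$, $g_i$ and all components of $\hat w$ have norm at most $CL$. Let minor leader $i$ alone deviate to $\hat u_i-cg_i$. By Lemma \ref{L:var} and \eqref{cont}, the aggregate moves by at most $C(\|g_i\|/N_l+L\sqrt\beta)$. Condition (c) and \eqref{Tay} give
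\[
\|g_i\|^2\le C\e+CL\big(\|g_i\|/N_l+L\sqrt\beta\big),
\qquad\text{so}\qquad\|g_i\|\le CL(\beta^{1/4}+N_l^{-1}).
\]
For the followers, \eqref{own} gives $\|\nabla J_j(\hat u_j;\hat z)\|\le C(\sqrt\e+L/N_f)$.

The true states under $\hat w$ are the auxiliary states for $\hat z$. So Lemma \ref{L:br} gives $\hat M=\cK_l\hat z+O(L\omega)$. By \eqref{cont} and Lemma \ref{L:fol},
\[
\hat u_0=\br(\hat M)+O(L\omega),\qquad\hat z=\sz(\br(\hat M),\hat M)+O(L\omega).
\]
Thus $\hat M$ solves \eqref{ccl} up to $O(L\omega)$. By (H6), the differences $\hat M-\bar M_l$, $\hat u_0-\bar u_0$ and $\hat z-\bar z$ are $O(L\omega)$. It follows that $\nabla J_a(\hat u_a;\bar z)=O(L\omega)$ for all $a\ne0$, and \eqref{gap} gives $\hat u_a-\bar u_a=O(L\omega)$. In particular $L\le C+CL\omega$, so $L\le C$. All four bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Condition (c) persists when $k_\nu$ is decreased. It is therefore enough to prove each bound for $\alpha_\nu\le\alpha_1$, where $\alpha_1$ is a small constant. For larger $\alpha_\nu$, use $\lfloor\alpha_1N_\nu\rfloor\ge\max\{k_0,\alpha_1N_\nu/2\}$ in place of $k_\nu$, and reduce $c$.

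\emph{Parts (ii) and (iii).} Choose $h_l,h_0\in\HH^0$ with $\Lambda_{0l}(h_l)=\Lambda_{l0}(h_0)=-2$. Put $\eta=\theta\alpha_l^{1/3}$, where the constant $\theta\le1$ is fixed below, and suppose that $\beta\le\eta^4$. For small $\alpha_1$, Lemma \ref{L:casc} applies and $N_l^{-1}\le\alpha_l\le\eta$.

Let $k_l$ minor leaders add $\eta h_l$ to their controls, and let the major leader play $\hat u_0+\delta h_0$, with $0<\delta\le1$. The followers answer by $\sV$. By \eqref{resp} and Lemma \ref{L:fol}, the aggregate moves by
\[
y=\delta\,\sz'(h_0,0)+O(\delta N^{-1/2}+\alpha_l\eta+\sqrt\e).
\]
We have $\beta^{1/4}\le\eta$ and $\sqrt\e\le\eta^2$. So \eqref{Tay} and Lemma \ref{L:casc} give, for each deviating minor leader,
\[
\Delta\cJ_i\le-\delta(2-C\omega-C\delta)+K_2\eta^2,
\]
where $K_2$ does not depend on $\delta$ or $\theta$. Take $\delta=(K_2+2)\eta^2$. For small $\alpha_1$ and large $N_0$, we obtain $\Delta\cJ_i\le-2\eta^2$.

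By \eqref{shift}, $M_l$ moves by $\alpha_l\eta\,(\cT_lh_l+O(k_l^{-1/2}))$. Now \eqref{resp} and Lemmas \ref{L:maj} and \ref{L:casc} give
\begin{align*}
\Delta\cJ_0&\le C\beta+C\beta^{1/2}\delta-\alpha_l\eta\,(2-C\omega-Ck_l^{-1/2})+C(\delta^2+\alpha_l^2\eta^2)\\
&\le-\alpha_l\eta+K_3\eta^4,
\end{align*}
for large $k_0,N_0$ and small $\alpha_1$. Here $K_3$ does not depend on $\theta$. Since $\alpha_l\eta=\theta^{-3}\eta^4$, the choice $\theta^{-3}=K_3+2$ gives $\Delta\cJ_0\le-2\eta^4$.

Every member thus gains at least $2\eta^4>\e$, which contradicts (c). Hence $\beta>\theta^4\alpha_l^{4/3}$. This is (ii) when $\beta=\sqrt\e$, and (iii) when $\beta=\e$.

\emph{Part (i).} Choose $h\in\HH^0$ with $\Lambda_{ff}(h)=-2$. Put $\eta=\theta\alpha_f$ with a new constant $\theta\le1$, and suppose that $\e\le\eta^2$. Then Lemma \ref{L:casc} applies for small $\alpha_1$. Let $k_f$ followers add $\eta h$. By \eqref{shift} and \eqref{Tay}, each of them has
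\[
\Delta\cJ_j\le C(\sqrt\e+N_f^{-1})\eta-\alpha_f\eta\,(2-C\omega-Ck_f^{-1/2})+C\eta^2\le-\alpha_f\eta+K_4\eta^2.
\]
Here we used $N_f^{-1}=\alpha_f/k_f$ and $k_f\ge k_0$. For $\theta=1/(K_4+2)$, each member gains at least $2\eta^2>\e$, which contradicts (c).
\end{proof}

\section{Special Case}

We end with a family in which every hypothesis can be checked on every horizon. Let all dimensions be one, let $B_\nu=Q_\nu=R_\nu=1$ for the three types, and let all other matrices be zero. Thus $dX_a=u_a\,dt$. Take $\xi_0=1$, $\E\xi_a^2=1$ for $a\ne0$, and
\[
0<\lambda_0\le1,\qquad0\le\lambda<1,\qquad\tilde\lambda_1,\tilde\lambda_2,\tilde\lambda_3>0,\qquad\tilde\lambda_1+\tilde\lambda_2+\tilde\lambda_3=1.
\]
Let $\e^*$ be the infimum of those $\e$ for which some $(k_l,k_f)$-strong $\e$-SNC equilibrium has a decentralized outcome.

\begin{proposition}
In this family, for every $T>0$, all large $N$ and all $1\le k_\nu\le N_\nu$,
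\[
\e^*\asymp\begin{cases}N^{-1}+\alpha_f^2+\alpha_l^{8/3},&\lambda_0<1,\\[2pt]
N^{-1}+\alpha_f^2+\alpha_l^{4/3},&\lambda_0=1.\end{cases}
\]
\end{proposition}

\begin{proof}
\emph{Hypotheses.} The signs of the weights give (H3), and give (H5) once (H4) is known. Let $\cI h=\int_0^\cdot h\,dt$ and $\sigma=\cI\cI^*$. This operator on $\HH$ is self-adjoint, with spectrum in $[0,T^2]$. The multipliers below are continuous functions of $\sigma$, and inequalities between them are meant on $[0,T^2]$.

By \eqref{phi}, $m=\cK_\nu z$ satisfies $\dot m=-(Pm+\varphi)=-\cI^*(m-\Gamma_\nu z)$. Hence
\[
\cK_\nu z=g\,\Gamma_\nu z,\qquad g=\frac{\sigma}{1+\sigma}\le\frac{T^2}{1+T^2}<1.
\]
So $\cL_f=\tilde\lambda_3g$, and (H4) holds. The solution of \eqref{ccf} is $M_f=a_1X_0+a_2M_l$, where $a_k=\tilde\lambda_kg/(1-\tilde\lambda_3g)\ge0$ and $a_1+a_2<1$. Then $X_0-\Gamma_0z=d_1X_0-d_2M_l$, with
\[
d_1=1-(1-\lambda_0)a_1\ \ge\ d_2=\lambda_0+(1-\lambda_0)a_2>0.
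\]
The major leader's optimal state is $X_0=(1+\sigma d_1^2)^{-1}(\xi_0+\sigma d_1d_2M_l)$. Therefore
\[
0\le\cL_l=g\Big(\lambda+(1-\lambda)\frac{\sigma d_1d_2}{1+\sigma d_1^2}\Big)\le g,
\]
and (H6) holds.

\emph{Sensitivities.} We have $\bar M_l=\tau\bar X_0$, where $\tau=(1-\lambda)g/(1-\lambda g)\in[0,1)$. The mean tracking errors are deterministic:
\[
e_0=(d_1-d_2\tau)\bar X_0,\qquad e_\nu=\bar M_\nu-\Gamma_\nu\bar z=(g-1)\Gamma_\nu\bar z\quad(\nu=l,f).
\]
Each is a nowhere vanishing multiplier applied to $\bar X_0$. Since $\bar X_0$ is continuous and $\bar X_0(0)=1$, none of them is zero. From \eqref{Lam},
\begin{align*}
\Lambda_{0f}(h)&=-(1-\lambda_0)\langle e_0,\cI h\rangle,&\Lambda_{l0}(h)&=-(1-\lambda)\langle e_l,\cI h\rangle,\\
\Lambda_{0l}(h)&=-\langle d_2e_0,\cI h\rangle,&\Lambda_{ff}(h)&=-\tilde\lambda_3\langle e_f,\cI h\rangle.
\end{align*}
The range of $\cI$ on $L^2(0,T)$ is dense. So all four functionals are nonzero, except that $\Lambda_{0f}=0$ when $\lambda_0=1$.

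\emph{Upper bounds.} Let $\alpha\le\alpha_0$. For $\lambda_0<1$, use Theorem \ref{T1}(ii). For $\lambda_0=1$, use \eqref{strat} with $p=0$. The leaders' costs then do not depend on $\bv$. If a coalition contains a leader, apply the proof of Theorem \ref{T1}(i) to its leaders alone: one of them gains at most $C(N^{-1}+\alpha_l^{4/3})$. If it contains only followers, Part C applies. For $\alpha>\alpha_0$, the profile with $p=0$ has error at most $C$, because costs are nonnegative and $\cJ_a(\bar w)\le C$.

\emph{Lower bounds.} It suffices to prove $\e^*\ge c/N$. Theorem \ref{T2} supplies the term in $\alpha_\nu$ when $k_\nu\ge k_0$, and that term is $O(1/N)$ when $k_\nu<k_0$. Take an equilibrium with decentralized outcome. We may assume that $\e$ is small enough for Lemma \ref{L:casc}. Then, for a follower $j$,
\[
g_j=\nabla J_j(\hat u_j;\hat z)=\hat u_j+\cI^*(\hat X_j-\Gamma_f\hat z)
\quad\text{satisfies}\quad\|g_j\|\le C(\sqrt\e+N^{-1}).
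\]
Let $b\in I_\nu$ with $b\ne j$. The controls and states of all agents other than $b$ are independent of $\xi_b$. With $\mu_l=\tilde\lambda_2$ and $\mu_f=\tilde\lambda_3$, it follows that
\[
\E[\xi_bg_j(t)]=-\frac{\mu_\nu}{N_\nu}\int_t^Tf_b(s)\,ds,\qquad f_b(s)=\E[\xi_b\hat X_b(s)].
\]
Here $f_b(0)=1$ and $\|\dot f_b\|\le\|\hat u_b\|\le C$. So $f_b\ge1/2$ on an initial interval of length $c$, and $t\mapsto\int_t^Tf_b$ has $L^2$-norm at least a positive constant. The $\xi_b$ are orthonormal, and Bessel's inequality gives
\[
\|g_j\|^2\ge c\Big(\frac1{N_l}+\frac{N_f-1}{N_f^2}\Big).
\]
Comparing the two bounds on $g_j$ yields $\e\ge c/N$ for large $N$.
\end{proof}

For example, let $\lambda_0<1$ and $N_l=N_f=N$. The unilateral order $1/N$ can be kept against coalitions if and only if $k_f=O(N^{1/2})$ and $k_l=O(N^{5/8})$. If the followers must respond exactly, Theorem \ref{T2}(iii) shows that this order already requires $k_l=O(N^{1/4})$.

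\end{document}
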